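# Sharp thresholds for community detection in smoothly time-varying degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the edge probabilities of a dynamic network move smoothly in time, nearby snapshots help to estimate the communities at a given time point. For the degree-corrected block model, Li, von Sachs and Pircalabelu gave sufficient conditions for weak and strong consistency in this setting. We determine (i) the exact minimax exponent of the misclassification rate, (ii) the threshold for strong consistency, including its constant, and (iii) a necessary and sufficient condition for weak consistency. The results hold for every Hölder order $\beta>0$, every number of snapshots and every fixed number of communities. The connectivity matrix is unknown and may be singular, the gap between communities may vanish, and a block structure is required only at the target time. The exponent is a Chernoff–Hellinger divergence minimised over pairs of smooth curves. For small gaps it has a closed form, in which the variance of the log-likelihood ratio is replaced by an absolute moment of order $2+1/\beta$.

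*Keywords:* Dynamic network, Community detection, Exact recovery, Minimax error exponent, Optimal recovery.

## 1 Introduction

Community detection seeks a partition of the nodes of a network into groups with similar patterns of connection. The standard models are the stochastic block model (SBM) of Holland et al. (1983) and its degree-corrected version (DCSBM) of Karrer and Newman (2011), which gives each node its own level of activity.

For a single snapshot the theory is precise. Abbe and Sandon (2015) expressed the exact recovery threshold of the SBM through the Chernoff–Hellinger divergence, and Zhang and Zhou (2016) found the minimax error exponent. For the DCSBM, Zhao et al. (2012) proved consistency of the profile likelihood, and Gao et al. (2018) found the minimax exponent over assortative models. Arts (2026) gave an explicit sufficient condition for exact recovery in the Poisson version.

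For a sequence of snapshots, sharp results are known without degree correction when the layers share one partition, possibly up to random perturbations (Paul and Chen, 2016; Avrachenkov et al., 2020; Chen et al., 2022). Agterberg et al. (2022) allowed layer-specific degree parameters. Their exponential bounds have unspecified constants and require logarithmic degrees in each layer. For evolving communities, Pensky and Zhang (2019), Keriven and Vaiter (2022) and Lin and Lei (2024) proved polynomial error bounds for smoothed spectral methods, and Wang et al. (2026) gave sufficient conditions for exact recovery in an autoregressive model. These four papers allow abrupt changes but no degree correction, so their models and ours are not nested.

The closest work is Li et al. (2024). They observe $T$ snapshots of a DCSBM on $n$ nodes, with edge probabilities of order $\rho$ that are twice differentiable in time. Their Theorem 2 states that a profile likelihood smoothed with bandwidth $h\to0$ is weakly consistent if $n\rho Th\to\infty$, and strongly consistent if $n\rho Th/\log n\to\infty$. It gives no error rate and no converse, and it does not track the gap between communities. To our knowledge, neither the optimal exponent nor the exact recovery threshold was known under temporal smoothness, even without degree correction.

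Our contributions are as follows. Firstly, we define an information number $I$ and construct an estimator with expected misclassification rate essentially $n^{-1}\sum_i e^{-d_iI}$, where $d_i$ is the expected degree of node $i$. Secondly, we prove a matching lower bound around every admissible connectivity matrix and degree sequence. For equal degrees $d$, the threshold for strong consistency is therefore $dI=\log n$. Lastly, we evaluate $I$. If $\delta$ is the gap between communities, weak consistency is possible exactly when
$$n\rho\,\delta^2\max\{1,T\delta^{1/\beta}\}\to\infty,$$
and for small gaps we find the leading constant of $I$.

Several tools are borrowed. Leave-one-out refinement and the reduction of lower bounds to nodewise tests follow Zhang and Zhou (2016) and Gao et al. (2018). The test between convex sets of intensities is that of Goldenshluger et al. (2015). The link between exact constants and optimal recovery is due to Donoho (1994), and was used for testing by Lepski and Tsybakov (2000). Our pilot estimator combines concentration in the $\infty\to1$ norm, as in Guédon and Vershynin (2016), with the algorithm of Alon and Naor (2006) and Wedderburn's rank reduction (see Chu et al., 1995).

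Section 2 introduces the model and the information number. Section 3 constructs the estimator, and Section 4 gives the upper and lower bounds. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Smoothly time-varying degree-corrected block models

### 2.1 Dynamic network framework

We observe symmetric binary $n\times n$ matrices $A^1,\dots,A^T$. With $u_s=s/T$, the variables $A^s_{ij}$, $i\le j$, $1\le s\le T$, are independent Bernoulli variables with means $\tau_{ij}(u_s)$. Fix a target time $t$. At that time we require
$$Q_{ij}:=\tau_{ij}(u_t)=\rho\,\theta_i\theta_jW_{c_ic_j}.\tag{1}$$
Here $\boldsymbol c\in\{1,\dots,K\}^n$ is the vector of labels and $W$ is symmetric. Community $a$ has $n_a$ nodes, and $\sum_{i:c_i=a}\theta_i=n_a$. All these quantities except $K$ may depend on $n$. Limits are taken as $n\to\infty$, and $T$ may stay bounded.

The loss is the Hamming error rate
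$$\iota(\hat{\boldsymbol c},\boldsymbol c)=\min_\pi\frac1n\sum_{i=1}^n\mathbf 1\{\pi(\hat c_i)\ne c_i\},$$
where $\pi$ runs over permutations of the labels. An estimator is weakly consistent if $\iota\to0$ in probability, and strongly consistent if $\mathbb P(\iota=0)\to1$.

Define the expected degrees, the profiles and the gaps by
$$d_i=\sum_{j\ne i}Q_{ij},\qquad P_{ak}=\frac{n_kW_{ak}}{\sum_ln_lW_{al}},\qquad \delta_{ab}=\|P_a-P_b\|_1,\qquad\delta=\min_{a\ne b}\delta_{ab}.$$
The probability vector $P_a$ describes how a node of community $a$ divides its edges among the communities.

### 2.2 Smoothness and detectability

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $[f]_\beta=\sup_{u\ne v}|f^{(k)}(u)-f^{(k)}(v)|/|u-v|^{\beta-k}$. Fix $\beta,L>0$ and $B>1$, and put
$$\mathcal G=\{g:[0,1]\to[1/B,B]\ :\ g(u_t)=1,\ [g]_\beta\le L\}.$$

**Assumption 1** (Edge probability functions). *For all $i,j$, the curve $\tau_{ij}(\cdot)/\tau_{ij}(u_t)$ belongs to $\mathcal G$.*

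**Assumption 2** (Community structure). *The number $K\ge2$ is fixed and known. For a constant $M$, all $\theta_i$ and $W_{ab}$ lie in $[1/M,M]$, and all $n_a\ge n/M$.*

**Assumption 3** (Detectability). *The gap $\delta$ is positive. It may tend to zero.*

Throughout, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $(K,M,\beta,L,B)$. In particular, $d_i\asymp n\rho$ and $P_{ak}\asymp1$.

**Remark 1.** Assumption 1 of Li et al. (2024), together with the bounds in their Remark 7, implies our Assumption 1 with $\beta=2$. We assume nothing about communities at other times, so they may merge, split or dissolve.

Two requirements are stated more strictly here, and neither can simply be dropped. First, Li et al. ask only that the columns of $W$ be distinct. However, if $W$ has rows $(1,2)$ and $(2,4)$, then $Q$ has rank one and the degree parameters absorb the partition. Their proof uses distinct *normalised* columns, which is our Assumption 3. Second, they impose no lower bound on the community proportions. But two communities that differ only in their links to a one-node community cannot be separated when $\rho T\to0$.

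### 2.3 Least favourable information

For $\alpha\in[0,1]$ and $v,w>0$, let $D_\alpha(v,w)=\alpha v+(1-\alpha)w-v^\alpha w^{1-\alpha}$. For arrays, $D_\alpha$ denotes the sum over entries. Two intensities that differ at time $t$ can approach each other only as fast as smoothness permits. The least divergence they can accumulate is
$$\Phi_\alpha(v,w)=\min_{g,\tilde g\in\mathcal G}\ \sum_{s=1}^TD_\alpha\big(v\,g(u_s),\,w\,\tilde g(u_s)\big).$$
For positive probability vectors $p,q$, define
$$I_\alpha(p,q)=\min_{x,y\ge1}\sum_{k=1}^K\Phi_\alpha(xp_k,yq_k),\qquad I_{ab}=\max_{0\le\alpha\le1}I_\alpha(P_a,P_b),\qquad I=\min_{a\ne b}I_{ab}.\tag{2}$$
The factors $x,y$ account for a degree that is known only through a lower bound.

To evaluate $I$, put
$$\omega(e)=e^2\max\{1,Te^{1/\beta}\},\qquad C_\beta=\min\Big\{\int_{\mathbb R}\psi^2:\ \psi(0)=1,\ [\psi]_\beta\le1\Big\}.$$
This minimum is attained by a compactly supported function (Leonov, 1997, 1999). For $\beta\le1$ it equals $4\beta^2/\{(\beta+1)(2\beta+1)\}$. For $\beta=2$ the minimiser solves Fuller's control problem, and $C_2\approx1.528$ (Leonov, 1997; Lepski and Tsybakov, 2000).

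**Proposition 1** (Size of the information). *Under Assumptions 2 and 3, the following hold.*

*(i) $I_{ab}\asymp\omega(\delta_{ab})$, and hence $I\asymp\omega(\delta)$.*

*(ii) If $T=1$, or if $T\delta_{ab}^{1/\beta}\to0$ and $n$ is large, then $I_{ab}=1-\min_\alpha\sum_kP_{ak}^\alpha P_{bk}^{1-\alpha}$.*

*(iii) If $\delta_{ab}\to0$, $T\delta_{ab}^{1/\beta}\to\infty$ and $u_t$ stays in a compact subset of $(0,1)$, then*
$$I_{ab}=(1+o(1))\,\frac{C_\beta\,T}{8(2L)^{1/\beta}}\ \min_{v\in\mathbb R}\sum_{k=1}^KP_{ak}\Big|\log\frac{P_{ak}}{P_{bk}}-v\Big|^{2+1/\beta}.\tag{3}$$

*Proof.* Curves that start at distance $e$ need a time of order $e^{1/\beta}$ to meet. Rescaling time by this amount leads to the problem defining $C_\beta$. See Appendix A. □

## 3 A smoothing and testing method to recover the communities

The method uses $K$, the class $\mathcal G$, a window length $m\le T$ and a tolerance $\eta>0$. It also uses numbers $\underline d_i>0$, called floors, which serve as lower bounds for the degrees. Section 4 gives data-driven floors. For a matrix $R$, write $\|R\|_\square=\max v^\top Rw$, the maximum being over vectors $v,w$ with entries $\pm1$.

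**Step 1: Smoothing.** Let $\hat\tau=\sum_s\kappa_sA^s$. The weights are supported on $m$ consecutive times including $t$, and satisfy, for every $f$,
$$|\kappa_s|\le\frac Cm,\qquad\Big|\sum_s\kappa_sf(u_s)-f(u_t)\Big|\le C[f]_\beta\Big(\frac{m-1}T\Big)^\beta.\tag{4}$$
Lemma A.1 constructs such weights. Steps 2 and 3 are carried out separately for each node $i$.

**Step 2: Pilot partition.** Let $R_0$ be $\hat\tau$ without row and column $i$. For any matrix $R$, the deterministic polynomial-time algorithm of Alon and Naor (2006) returns sign vectors with $v^\top Rw\ge\|R\|_\square/C_0$, where $C_0$ is an absolute constant. For $\ell=1,\dots,K$, apply it to $R_{\ell-1}$ and set
$$R_\ell=R_{\ell-1}-\frac{R_{\ell-1}w\,v^\top R_{\ell-1}}{v^\top R_{\ell-1}w}.$$
Let $X_j$ be row $j$ of $\hat Q=R_0-R_K$ divided by its $\ell_1$ norm. In both operations, $0/0=0$.

Choose centres $\nu_1,\dots,\nu_K$ among the $X_j$ to minimise $\sum_j\min_a\|X_j-\nu_a\|_1$. Let $e_j$ be the index of a centre nearest to $X_j$, and put
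$$\hat p_{ak}=\sum_{j\ne i:\,e_j=k}\nu_{aj},\qquad\hat\delta=\min_{a\ne b}\|\hat p_a-\hat p_b\|_1.$$

**Step 3: Testing.** Let $V_a$ be the set of probability vectors within $\ell_1$ distance $\eta\hat\delta$ of $\hat p_a$. Define
$$\Lambda_a=\big\{(x\,p_k\,g_k(u_s))_{k\le K,\,s\le T}\ :\ x\ge1,\ p\in V_a,\ g_1,\dots,g_K\in\mathcal G\big\}.$$
For each pair $a<b$, let $(\lambda^*,\mu^*)$ attain
$$\hat I_{ab}=\min_{\lambda\in\Lambda_a,\ \mu\in\Lambda_b}\ \max_{0\le\alpha\le1}D_\alpha(\lambda,\mu),\tag{5}$$
and put $\hat I=\min_{a<b}\hat I_{ab}$. With the counts $N_{ks}=\sum_{j\ne i:\,e_j=k}A^s_{ij}$, form
$$Z_{ab}=-Z_{ba}=\sum_{k,s}\Big\{N_{ks}\log\frac{\lambda^*_{ks}}{\mu^*_{ks}}-\underline d_i(\lambda^*_{ks}-\mu^*_{ks})\Big\}.$$
Give node $i$ the label $a$ for which $Z_{ab}>0$ for all $b\ne a$. If there is no such label, or if a quantity above is undefined, give it label 1.

**Step 4: Alignment.** Find the permutation that best matches the pilot labels computed without node $i$ to those computed without node 1. Apply it to the label from Step 3, and call the result $\hat c_i$.

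For fixed $K$, Steps 1, 2 and 4 take polynomial time. Problem (5) is a convex programme in $2KT$ variables.

The accuracy of the pilot is governed by
$$r=\Big(\frac{m-1}T\Big)^\beta+\frac1{\sqrt{n\rho m}}.$$
The vector $\hat p_a$ estimates the profile of community $a$ relative to the pilot partition, namely
$$\tilde p_{ak}=\sum_{j\ne i:\,e_j=k}\theta_jW_{ac_j}\Big/\sum_{j\ne i}\theta_jW_{ac_j}.$$

**Proposition 2** (Accuracy of the pilot). *Let Assumptions 1–3 hold and $r=o(\delta)$. For large $n$ there are events $E_i$, each determined by the edges not incident to $i$, with $\mathbb P(\bigcap_iE_i)\ge1-e^{-n}$. On $E_i$, after a permutation of the pilot labels, $e_j\ne c_j$ for only $o(n)$ nodes, and for all $a\ne b$,*
$$\|\hat p_a-\tilde p_a\|_1=o(\delta),\qquad\|\tilde p_a-P_a\|_1=o(1),\qquad\|(\tilde p_a-\tilde p_b)-(P_a-P_b)\|_1=o(\delta_{ab}).\tag{6}$$
*The $o(\cdot)$ bounds are deterministic and do not depend on $i$.*

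*Proof.* See Appendix A. □

The error in $\tilde p_a$ can be much larger than $\delta$. The last bound in (6) shows that it nearly cancels between two profiles, and this is what allows a vanishing gap.

**Corollary 1** (Window selection). *If $n\rho\,\omega(\delta)\to\infty$, then $m=\lceil T(n\rho T)^{-1/(2\beta+1)}\rceil$ gives $r=o(\delta)$.*

Only the order of $\rho$ is needed for this choice, and $\delta$ is not needed. For $\beta=2$ it is the bandwidth of Li et al. (2024, Corollary 1). Here it serves only the pilot, while the time weights of the final decision come from (5).

## 4 Consistency and optimality of the estimator

We begin with the test in Step 3. The next lemma is the Poisson construction of Goldenshluger et al. (2015), which remains valid for sums of Bernoulli variables.

**Lemma 1** (Error of one comparison). *Let $V_a,V_b$ be disjoint, nonempty, compact and convex sets of positive probability vectors. Then the minimum in (5) is attained, and*
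$$\hat I_{ab}=\max_\alpha\ \inf_{p\in V_a,\,q\in V_b}I_\alpha(p,q).$$
*Let the $N_{ks}$ be sums over disjoint families of independent Bernoulli variables. If $\mathbb EN/\underline d_i\in\Lambda_a$, then $\mathbb P(Z_{ab}\le0)\le\exp(-\underline d_i\hat I_{ab})$. The same holds with $a$ and $b$ interchanged.*

**Theorem 1** (Error exponent of community detection). *Let Assumptions 1–3 hold and $r=o(\delta)$. Fix $\varepsilon\in(0,1)$ and a tolerance $\eta>0$ that is small enough in terms of $(\varepsilon,K,M,\beta,L,B)$. Choose the floors in one of two ways:*

*(a) take deterministic $\underline d_i\le d_i$, and put $\zeta_i=(1-\varepsilon)\underline d_iI$;*

*(b) take $\underline d_i=\zeta_i/\hat I$, for deterministic $0<\zeta_i\le(1-\varepsilon)d_iI$.*

*Then, for all large $n$,*
$$\mathbb E\,\iota(\hat{\boldsymbol c},\boldsymbol c)\le\frac Kn\sum_{i=1}^ne^{-\zeta_i}+e^{-n},\qquad\mathbb P\{\iota(\hat{\boldsymbol c},\boldsymbol c)>0\}\le K\sum_{i=1}^ne^{-\zeta_i}+e^{-n}.$$

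*Proof.* Given the pilot, the scaled mean of the counts lies in $\Lambda_{c_i}$, and (6) implies $\hat I_{ab}=(1+O(\eta))I_{ab}$. Lemma 1 then applies to each node. Appendix B gives the details, together with the proofs of the other results of this section. □

**Corollary 2** (Consistency of community detection). *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. Take $m$ as in Corollary 1 and $\eta$ small enough.*

*(i) If $n\rho\,\omega(\delta)\to\infty$, any deterministic floors with $n\rho/C\le\underline d_i\le d_i$ give weak consistency.*

*(ii) If $\min_id_iI\ge(1+\varepsilon)\log n$, the floors $\underline d_i=(\log n+\log\log n)/\hat I$ give strong consistency.*

*(iii) Suppose the assumptions hold at every $t$ with the same constants, and $T=o(e^n)$. If $\min_id_iI\ge(1+\varepsilon)\log(nT)$ at every $t$, the floors $\{\log(nT)+\log\log n\}/\hat I$ recover all $T$ partitions simultaneously with probability tending to one.*

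Parts (ii) and (iii) use no knowledge of $\theta$ or $W$. When the gap vanishes, the full exponent is also attained without such knowledge.

**Corollary 3** (Unknown degrees). *In Theorem 1, suppose $\delta\to0$ and $\varepsilon<1/4$. There are floors computed from the data for which, for all large $n$,*
$$\mathbb E\,\iota(\hat{\boldsymbol c},\boldsymbol c)\le\frac{4K}n\sum_{i=1}^ne^{-(1-4\varepsilon)d_iI}+e^{-n}.$$

We now show that $I$ cannot be improved. Take any reference parameters $(\boldsymbol c,\theta,W,\rho)$ satisfying Assumptions 2 and 3, with associated $d_i$, $P$ and $I$. Consider the models that satisfy Assumptions 1–3 with the same $K,\rho,\mathcal G$, and with $M$ replaced by a sufficiently large constant $M'(K,M)$. Let $\mathcal N_\varepsilon$ consist of those for which
$$d_i'\ge d_i\ \ \text{for all }i,\qquad\max_a\|P'_a-P_a\|_1\le\varepsilon,\qquad|I'-I|\le\varepsilon I,\qquad\#\{i:c_i'\ne c_i\}\le\varepsilon n.$$
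Let $\mathcal N^\circ_\varepsilon$ be the subclass in which the network is a DCSBM with $K$ communities at *every* time. Call a pair $a,b$ exchangeable if $P_b$ is obtained from $P_a$ by swapping coordinates $a$ and $b$.

**Theorem 2** (Matching lower bounds). *Let $\rho\to0$ and $\rho I\to0$, and fix $\varepsilon\in(0,1)$. The following hold for every sequence of estimators.*

*(i) If $n\rho I\to\infty$, then for all large $n$,*
$$\sup_{\mathcal N_\varepsilon}\mathbb E\,\iota\ge\frac1n\sum_{i=1}^ne^{-(1+\varepsilon)d_iI}.$$

*(ii) If in addition $\sum_ie^{-(1+\varepsilon)d_iI}\ge1$, then $\inf_{\mathcal N_\varepsilon}\mathbb P(\iota=0)\to0$.*

*(iii) If $n\rho I$ is bounded, then $\liminf_n\sup_{\mathcal N^\circ_\varepsilon}\mathbb E\,\iota>0$.*

*(iv) If an exchangeable pair attains $I$, then (i) and (ii) hold over $\mathcal N_\varepsilon^\circ$. For arbitrary $P$ they hold over $\mathcal N^\circ_\varepsilon$ with $d_iI$ replaced by $Cd_iI$.*

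The condition $\rho I\to0$ excludes only exponents of order $n$ or more. Theorem 1, with floors $d_i$, applies to every sequence of members of $\mathcal N_\varepsilon$. So in case (i), for $\varepsilon<1/3$ and large $n$,
$$\frac1n\sum_ie^{-(1+\varepsilon)d_iI}\ \le\ \inf_{\hat{\boldsymbol c}}\sup_{\mathcal N_\varepsilon}\mathbb E\,\iota\ \le\ \frac1n\sum_ie^{-(1-3\varepsilon)d_iI}.\tag{7}$$
In this minimax sense, weak consistency is possible if and only if $n\rho\,\omega(\delta)\to\infty$. When all $d_i=(1+o(1))d$, strong consistency has a sharp threshold at $dI=\log n$.

**Remark 2** (Comparison with earlier results). For a fixed gap we have $I\asymp T$. Theorem 1 then gives an error of at most $Ke^{-n\rho T/C}+e^{-n}$, and strong consistency holds once $n\rho T\ge C\log n$. Theorem 2 of Li et al. (2024) needs $n\rho T/\log n\to\infty$ for any bandwidth, and $n\rho T\gg(\log n)^{5/4}$ for the bandwidth they recommend.

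At the other extreme, take $T=1$ and $K$ communities of equal size, with $W_{aa}=w_{\rm in}$ and $W_{ab}=w_{\rm out}$ for $a\ne b$. Proposition 1(ii) gives $d_iI=(1+o(1))\,\theta_in\rho(\sqrt{w_{\rm in}}-\sqrt{w_{\rm out}})^2/K$, the exponent of Gao et al. (2018).

**Remark 3** (An explicit threshold). Keep this $W$ and these community sizes, let $T$ be general, and let all degrees equal $d$. Every pair is exchangeable, so the bounds are sharp also among networks that follow the block model at all times. Under the conditions of Proposition 1(iii), the threshold for strong consistency is
$$\Big|\log\frac{w_{\rm in}}{w_{\rm out}}\Big|=\Big(\frac{4K(2L)^{1/\beta}}{C_\beta}\,\frac{\log n}{dT}\Big)^{\beta/(2\beta+1)}.$$
For $K=\beta=2$, the right-hand side is approximately $\{7.40\sqrt L\,\log n/(dT)\}^{2/5}$.

## 5 Conclusion and discussion

Under temporal smoothness, the difficulty of recovering communities at one time point is measured by the number $I$ in (2). It gives the minimax error exponent and the threshold for strong consistency. It also shows when pooling helps. In the worst case, other snapshots add nothing if $\delta\ll T^{-\beta}$. For larger gaps they multiply the information by a factor of order $T\delta^{1/\beta}$.

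Some questions remain open. If exactly $K$ blocks are imposed at all times and no closest pair is exchangeable, we determine the exponent only up to a constant factor. The sharp constant is attained with knowledge of $(\beta,L,B)$, although upper bounds on $L$ and $B$ suffice for the optimal order. Finally, the analysis does not cover unbounded degree ratios, communities of vanishing relative size, or jumps in the edge probabilities.

## Appendix

### A Proofs of results in Sections 2 and 3

The set $\mathcal G$ is convex, compact in the uniform norm, and equicontinuous uniformly in $t$. The function $D_\alpha(v,w)$ is concave in $\alpha$. In $(v,w)$ it is convex and homogeneous of degree one.

Since $\partial_z^2D_\alpha(1,z)=\alpha(1-\alpha)z^{-1-\alpha}$, we have
$$D_\alpha(v,w)\asymp\alpha(1-\alpha)(v-w)^2/v\tag{A.1}$$
when $w/v$ lies in a fixed compact subset of $(0,\infty)$. The ratio of the two sides tends to $1/2$ as $w/v\to1$, uniformly in $\alpha\in(0,1)$. We also use that $\omega(e)/e^2$ is nondecreasing and $\omega(2e)\le C\omega(e)$.

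**Lemma A.1** (Kernel weights). *Weights satisfying (4) exist for all $1\le t,m\le T$.*

*Proof.* If $m<\lceil\beta\rceil$, put all the weight on $t$. Otherwise let $\ell=\lfloor m/\lceil\beta\rceil\rfloor$, and take a window $\{s_0,\dots,s_0+m-1\}\subset\{1,\dots,T\}$ containing $t$.

For each $0\le j<\ell$, consider the Lagrange weights that evaluate at $t$ the polynomial interpolating at the points $s_0+j+k\ell$, $0\le k<\lceil\beta\rceil$. They are bounded by $(m/\ell)^{\lceil\beta\rceil-1}\le C$. Average these $\ell$ systems of weights. Their supports are disjoint, so $|\kappa_s|\le C/m$. The average reproduces polynomials of degree below $\lceil\beta\rceil$, and Taylor's formula at $u_t$ gives the second bound. □

**Lemma A.2** (Cost of merging two curves). *The function $\Phi_\alpha$ is convex and homogeneous of degree one. Put $\varphi_\alpha(z)=\Phi_\alpha(1,z)$. For $z$ in a fixed compact subset of $(0,\infty)$, on which the constants may depend, there is $g^{[z]}\in\mathcal G$ with*
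$$\sum_s\{g^{[z]}(u_s)-z\}^2\le C\omega(|z-1|).\tag{A.2}$$
*Moreover, $\varphi_\alpha(z)\asymp\alpha(1-\alpha)\,\omega(|z-1|)$.*

*Proof.* The set $\{(v,vg):v>0,\ g\in\mathcal G\}$ is a convex cone. Thus $\Phi_\alpha$ is a partial minimum of a convex homogeneous function over a convex cone, which proves the first claim.

Fix an infinitely differentiable $\chi$ supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. For $z\in[1/B,B]$, $z\ne1$, set
$$g^{[z]}(u)=z+(1-z)\chi\Big(\frac{u-u_t}h\Big),\qquad h=\Big(\frac{[\chi]_\beta|z-1|}L\Big)^{1/\beta}.$$
This curve lies in $\mathcal G$, and the sum in (A.2) is at most $(z-1)^2(1+2Th)$. For all other $z$, take $g^{[z]}\equiv1$. This satisfies (A.2) because either $z=1$ or $|z-1|\ge1-1/B$. The pair $(g^{[z]},1)$ and (A.1) now give the upper bound on $\varphi_\alpha$.

For the lower bound, let $e=|z-1|>0$ and $f=g-z\tilde g$, with $g,\tilde g\in\mathcal G$. Then $|f(u_t)|=e$ and $[f]_\beta\le C$. Apply (4) with $m=\lceil b_0Te^{1/\beta}\rceil$, where the constant $b_0>0$ is so small that $m\le T$ and the bias is at most $e/2$. The Cauchy–Schwarz inequality gives
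$$\frac{e^2}4\le\Big(\sum_s\kappa_sf(u_s)\Big)^2\le\frac Cm\sum_sf(u_s)^2.$$
Hence $\sum_sf(u_s)^2\ge\omega(e)/C$, and (A.1) completes the proof. □

For probability vectors, say that $(p',q')$ is *$\xi$-close* to $(p,q)$ if
$$\|p'-p\|_1\le\xi,\qquad\|(p'-q')-(p-q)\|_1\le\xi\|p-q\|_1.$$

**Lemma A.3** (Stability of the information). *Let $p\ne q$ be probability vectors with entries at least $1/C$, and let $\Delta=\|p-q\|_1$. Let $\xi$ be at most a small enough constant.*

*(a) For $0<\alpha<1$, the minimum defining $I_\alpha(p,q)$ is attained, and every minimiser has $x,y\le1+C\Delta$.*

*(b) If $(p',q')$ is $\xi$-close to $(p,q)$, then $|I_\alpha(p',q')-I_\alpha(p,q)|\le C\xi\,\omega(\Delta)$ for all $\alpha$.*

*(c) Multiply $p_k$ and $q_k$ by a common factor $1+\epsilon_k$, where $|\epsilon_k|\le\xi$, and renormalise both vectors. The resulting pair is $C\xi$-close to $(p,q)$.*

*Proof.* (a) The objective is positive, since $\Phi_\alpha\ge D_\alpha$ and $xp\ne yq$. By homogeneity it can be strictly decreased unless $\min(x,y)=1$. Suppose $x=1$. Each function $\Phi_\alpha(p_k,\cdot)$ is convex, nonnegative and vanishes only at $p_k$. The objective is therefore strictly increasing in $y$ for $y\ge\max_kp_k/q_k$, and this maximum lies in $[1,1+C\Delta]$. The case $y=1$ is symmetric. Continuity gives attainment.

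(b) Both values vanish for $\alpha\in\{0,1\}$. Otherwise, by (a), it suffices to compare the two objectives for $x,y\in[1,1+C\Delta]$. Their $k$th terms are $xp_k\varphi_\alpha(z_k)$ and $xp'_k\varphi_\alpha(z_k')$, where $z_k=yq_k/(xp_k)$ and $z'_k=yq'_k/(xp'_k)$. Both ratios lie in $[1-C\Delta,1+C\Delta]\cap[1/C,C]$, and
$$|z_k-z_k'|=\frac yx\Big|\frac{q_k-p_k}{p_k}-\frac{q'_k-p'_k}{p'_k}\Big|\le C\xi\Delta.$$
Enlarge this interval on each side by a small constant multiple of $\Delta$. On the enlarged interval, Lemma A.2 gives $0\le\varphi_\alpha\le C\omega(\Delta)$. By convexity, $\varphi_\alpha$ is Lipschitz with constant $C\omega(\Delta)/\Delta$ on the original interval. The two terms therefore differ by at most $C\xi\omega(\Delta)$.

(c) The change in $p_k$ is $p_k(\epsilon_k-\langle\epsilon,p\rangle)/(1+\langle\epsilon,p\rangle)$. On the simplex, this function of $p$ and its gradient are both $O(\xi)$. □

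**Proof of Proposition 1.** Write $p=P_a$, $q=P_b$ and $\Delta=\delta_{ab}$.

(i) Taking $x=y=1$ and using Lemma A.2 gives the upper bound. For $x,y\ge1$ we have $|x-y|\le\|xp-yq\|_1$, so
$$\Delta\le x\|p-q\|_1\le2\|xp-yq\|_1.$$
At a minimiser for $\alpha=1/2$, some $k$ therefore has $|yq_k/(xp_k)-1|\ge\Delta/C$. Lemma A.2 gives the lower bound.

(ii) Since $\Phi_\alpha\ge D_\alpha$ and $x^\alpha y^{1-\alpha}\le\alpha x+(1-\alpha)y$, we always have $I_\alpha(p,q)\ge1-\sum_kp_k^\alpha q_k^{1-\alpha}$. If $T=1$, equality holds at $x=y=1$. If $T\Delta^{1/\beta}\to0$, then for large $n$ the curve $g^{[q_k/p_k]}$ equals $q_k/p_k$ at every $u_s\ne u_t$, and equality holds again.

(iii) We first prove that if $z\to1$ and $T|z-1|^{1/\beta}\to\infty$, then, along any sequence of $\alpha\in(0,1)$,
$$\varphi_\alpha(z)=(1+o(1))\frac{\alpha(1-\alpha)}2\,C_\beta\,Th\,(z-1)^2,\qquad h=\Big(\frac{|z-1|}{(1+z)L}\Big)^{1/\beta}.\tag{A.3}$$

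For the upper bound, let $\psi$ be the compactly supported minimiser defining $C_\beta$, and put $\psi_h(u)=\psi((u-u_t)/h)$. The curves
$$g=1+\frac{z-1}{z+1}(1-\psi_h),\qquad\tilde g=2-g$$
belong to $\mathcal G$ for large $n$ and tend uniformly to 1. They satisfy $g-z\tilde g=(1-z)\psi_h$. The limit following (A.1) and convergence of Riemann sums give the upper bound.

For the lower bound, take minimising curves $g,\tilde g$ and define $\psi_n(v)=(g-z\tilde g)(u_t+hv)/(1-z)$. Then $\psi_n(0)=1$ and $[\psi_n]_\beta\le1$, and the domains exhaust $\mathbb R$. By Lemma A.2 and (A.1),
$$\frac1{Th}\sum_s\psi_n\Big(\frac{s-t}{Th}\Big)^2\le C.$$
On $[-1,1]$, the function $\psi_n$ differs by at most 1 from its Taylor polynomial at zero of degree $\lceil\beta\rceil-1$. Since the mesh $1/(Th)$ tends to zero, the last display bounds the coefficients of that polynomial. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly to some $\psi_\infty$ with $\psi_\infty(0)=1$ and $[\psi_\infty]_\beta\le1$.

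Fix $H>0$. By equicontinuity, $g$ and $\tilde g$ tend to 1 uniformly on $|u-u_t|\le Hh$. Keeping only these times gives, along the subsequence,
$$\liminf\frac{2\varphi_\alpha(z)}{\alpha(1-\alpha)Th(z-1)^2}\ge\int_{-H}^H\psi_\infty^2.$$
Letting $H\to\infty$ proves (A.3).

It follows that, uniformly in $\alpha$ and in $|z-1|\le C\Delta$,
$$\varphi_\alpha(z)=\frac{\alpha(1-\alpha)}2\,\frac{C_\beta T}{(2L)^{1/\beta}}\,|\log z|^{2+1/\beta}+o(\omega(\Delta)).$$
Indeed, (A.3) applies along sequences with $|z-1|/\Delta$ bounded below. Along sequences with $|z-1|/\Delta\to0$, both sides are $o(\omega(\Delta))$.

Insert this expansion into (2) with $z=yq_k/(xp_k)$ and $v=\log(y/x)$. By Lemma A.3(a) we may restrict to $x,y\in[1,1+C\Delta]$, where $x=1+o(1)$. The resulting range of $v$ contains all the numbers $\log(p_k/q_k)$, and hence the minimiser in (3). Maximising $\alpha(1-\alpha)/2$ gives the factor $1/8$. By (i), the remainder is $o(I_{ab})$. □

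**Proof of Proposition 2.**

*Step 1: concentration.* As $r\to0$, we have $n\rho m\to\infty$. For fixed sign vectors, $v^\top(\hat\tau-\mathbb E\hat\tau)w$ is a sum of independent centred variables bounded by $C/m$, with total variance at most $Cn^2\rho/m$. By Bernstein's inequality, it exceeds $C_1n^2\rho/\sqrt{n\rho m}$ with probability at most $e^{-3n}$, for a large enough constant $C_1$. There are $4^n$ pairs of sign vectors. By (4), each entry of $\hat\tau$ has bias at most $C\rho r$. Hence
$$\|\hat\tau-Q\|_\square\le Cn^2\rho r$$
with probability at least $1-e^{-n}$.

Let $E_i$ be the event that this inequality holds after row and column $i$ are deleted. Deletion does not increase the norm, so $\mathbb P(\bigcap_iE_i)\ge1-e^{-n}$. From now on we work on $E_i$, with that row and column deleted.

*Step 2: rank reduction.* Suppose $\|R-U\|_\square\le\epsilon$, where $U$ has rank at most $k$ and $k\ge1$. We claim that the updated matrix $R'=R-Rwv^\top R/\gamma$, with $\gamma=v^\top Rw$, is within $C\epsilon$ of a matrix of rank at most $k-1$. We use the inequality
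$$\|Xwv^\top Y\|_\square=\|Xw\|_1\|Y^\top v\|_1\le\|X\|_\square\|Y\|_\square.$$

If $\|R\|_\square\le2C_0\epsilon$, then $\|R'\|_\square\le(1+C_0)\|R\|_\square\le C\epsilon$, and the zero matrix will do.

Otherwise $\gamma>2\epsilon$. Then $\gamma'=v^\top Uw$ satisfies $|\gamma-\gamma'|\le\epsilon$ and $\gamma'\ge\gamma/2$, and $\|U\|_\square\le2\|R\|_\square$. The matrix $U'=U-Uwv^\top U/\gamma'$ annihilates $\ker U$ and also $w\notin\ker U$. Its rank is therefore at most $k-1$, and
$$\|R'-U'\|_\square\le\epsilon+\frac{3\epsilon\|R\|_\square}\gamma+\frac{8\epsilon\|R\|_\square^2}{\gamma^2}\le C\epsilon.$$
This proves the claim. Applying it $K$ times, starting from $U=Q$, gives $\|R_K\|_\square\le Cn^2\rho r$. So $U=\hat Q-Q$ has rank at most $2K$ and $\|U\|_\square\le Cn^2\rho r$.

By Auerbach's lemma, the row space of $U$, with the $\ell_1$ norm, has a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals to vectors $y_l$ with $\|y_l\|_\infty\le1$. Then
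$$\sum_j\|\hat Q_j-Q_j\|_1\le\sum_l\|Uy_l\|_1\le2K\|U\|_\square\le Cn^2\rho r.\tag{A.4}$$

*Step 3: clustering.* The normalised row $Q_j/\|Q_j\|_1$ depends only on $a=c_j$; call it $Y_a$. Summing its entries over the true communities gives a vector $P^-_a$, and
$$Y_{al}=P^-_{ac_l}\,\theta_l\Big/\sum_{j\ne i:\,c_j=c_l}\theta_j.$$
The vectors $P_a^-$ arise from the $P_a$ as in Lemma A.3(c), with $\xi=O(1/n)$. Consequently,
$$Y_{al}\le C/n,\qquad|Y_{al}-Y_{bl}|\le C\delta_{ab}/n,\qquad\|Y_a-Y_b\|_1\ge\delta_{ab}/2.\tag{A.5}$$

Since $\|X_j-Y_{c_j}\|_1\le2\|\hat Q_j-Q_j\|_1/\|Q_j\|_1$, inequality (A.4) gives $\sum_j\|X_j-Y_{c_j}\|_1\le Cnr$. Each community $a$ thus contains a node whose $X_j$ is within $Cr$ of $Y_a$. Using these as centres costs at most $Cnr$, so the optimal centres satisfy
$$\sum_j\|Y_{c_j}-\nu_{e_j}\|_1\le Cnr.$$
Each $Y_a$ is therefore within $Cr$ of a centre. These centres are distinct because $r=o(\delta)$. Relabel them so that $\|\nu_a-Y_a\|_1\le Cr$. Every node with $e_j\ne c_j$ then contributes at least $\delta/4$ to the last sum, so there are at most $Cnr/\delta=o(n)$ such nodes.

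Finally, $\tilde p_{ak}=\sum_{l:e_l=k}Y_{al}$, so $\|\hat p_a-\tilde p_a\|_1\le Cr$. By (A.5), the misclassified nodes change $P_a^-$ by $O(r/\delta)$ and change $P_a^--P_b^-$ by $O(\delta_{ab}r/\delta)$. As $(P_a^-,P_b^-)$ is $O(1/n)$-close to $(P_a,P_b)$, this proves (6). □

**Proof of Corollary 1.** Put $h=(n\rho T)^{-1/(2\beta+1)}$, so that $h^\beta=(n\rho Th)^{-1/2}$. The hypothesis implies $h\to0$, so $m\le T$. If $Th>1$, then $r\le2h^\beta\le2(n\rho)^{-1/2}$. If $Th\le1$, then $m=1$ and $r=(n\rho)^{-1/2}\le h^\beta$. In both cases $r\le2\min\{h^\beta,(n\rho)^{-1/2}\}$. The result follows from
$$n\rho\,\omega(\delta)=\max\{(\delta\sqrt{n\rho})^2,\ (\delta/h^\beta)^{2+1/\beta}\}\to\infty.\qquad\square$$

### B Proofs of results in Section 4

**Proof of Lemma 1.** The sets $\Lambda_a,\Lambda_b$ are convex because $V_a$, $V_b$ and $\mathcal G$ are convex. By homogeneity, (5) may be restricted to pairs whose scale factors satisfy $\min(x,y)=1$. The terms with $s=t$ give $D_{1/2}(\lambda,\mu)\ge(\sqrt x-\sqrt y)^2/2$. The problem therefore reduces to a compact set, and the minimum is attained. It is positive because $V_a\cap V_b=\emptyset$.

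The function $D_\alpha(\lambda,\mu)$ is continuous, convex in $(\lambda,\mu)$, and concave in $\alpha$ on the compact interval $[0,1]$. By the minimax theorem of Sion (1958), the minimum and maximum in (5) can be exchanged. This gives the stated formula. It also gives an $\alpha$ such that $(\lambda^*,\mu^*)$ minimises $D_\alpha$ over $\Lambda_a\times\Lambda_b$, with value $\hat I_{ab}$. Positivity forces $0<\alpha<1$.

The first-order condition in $\lambda$ reads
$$\sum_{k,s}(\lambda_{ks}-\lambda^*_{ks})\{1-(\mu^*_{ks}/\lambda^*_{ks})^{1-\alpha}\}\ge0\qquad\text{for all }\lambda\in\Lambda_a.$$
A Bernoulli variable $A$ satisfies $\mathbb Ez^A\le\exp\{(z-1)\mathbb EA\}$ for all $z>0$. If $\mathbb EN=\underline d_i\lambda$ with $\lambda\in\Lambda_a$, it follows that
$$\log\mathbb Ee^{-(1-\alpha)Z_{ab}}\le\underline d_i\sum_{k,s}\Big[\lambda_{ks}\{(\mu^*_{ks}/\lambda^*_{ks})^{1-\alpha}-1\}+(1-\alpha)(\lambda^*_{ks}-\mu^*_{ks})\Big].$$
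By the first-order condition, the right-hand side is largest at $\lambda=\lambda^*$, where it equals $-\underline d_i\hat I_{ab}$. Markov's inequality gives the bound. The other case follows from $D_\alpha(\lambda,\mu)=D_{1-\alpha}(\mu,\lambda)$. □

**Proof of Theorem 1.** Fix $i$ and condition on the edges not incident to $i$. Suppose $E_i$ holds, and label the pilot as in Proposition 2.

By (6), $\hat\delta=(1+o(1))\delta$, and $\tilde p_a\in V_a$ for large $n$. Every pair in $V_a\times V_b$ is $C\eta$-close to $(P_a,P_b)$. For small $\eta$, the sets $V_a$ are therefore disjoint and consist of positive vectors. Lemma 1, Lemma A.3(b) and Proposition 1(i) give $|\hat I_{ab}-I_{ab}|\le C\eta I_{ab}$. Choose $\eta$ so that $\hat I\ge(1-\varepsilon)I$. Under both (a) and (b), the floor is fixed by the conditioning and satisfies
$$\underline d_i\le d_i,\qquad\underline d_i\hat I\ge\zeta_i.$$

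Write $g_{ij}=\tau_{ij}(\cdot)/Q_{ij}$. The conditional mean of $N_{ks}$ is
$$\sum_{j\ne i:\,e_j=k}Q_{ij}\,g_{ij}(u_s)=d_i\,\tilde p_{c_ik}\,\bar g_k(u_s),$$
where $\bar g_k$ is a convex combination of the $g_{ij}$ and so lies in $\mathcal G$. Hence $\mathbb EN/\underline d_i\in\Lambda_{c_i}$, with scale factor $x=d_i/\underline d_i\ge1$.

Let $F_i$ be the event that $E_i$ holds and Step 3 does not return $c_i$ in this labelling. Applying Lemma 1 to the $K-1$ comparisons involving $c_i$ gives
$$\mathbb P(F_i)\le(K-1)e^{-\zeta_i}.\tag{B.1}$$

On $\bigcap_iE_i$, every pilot agrees with $\boldsymbol c$ up to a permutation and $o(n)$ errors. All communities have at least $n/M$ nodes, so Step 4 brings these permutations into agreement. On this event, $n\iota\le\sum_i\mathbf 1_{F_i}$. Both bounds follow from (B.1) and Proposition 2. □

**Proof of Corollary 2.** In all three cases $n\rho\,\omega(\delta)\to\infty$ by Proposition 1(i), so Corollary 1 applies. Part (i) follows from Theorem 1(a).

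For (ii), apply Theorem 1(b) with $\varepsilon/4$ in place of $\varepsilon$ and $\zeta_i=\log n+\log\log n$. This is allowed for large $n$ because $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$. The failure probability is at most $K/\log n+e^{-n}$.

For (iii), the same argument holds uniformly in $t$. A union bound gives a failure probability of at most $K/\log n+Te^{-n}$. □

**Proof of Corollary 3.** Take weights $\kappa'_s$ from Lemma A.1 with window $m'=\lceil b_\varepsilon T\rceil$, and put $\hat d_i=\sum_s\kappa'_s\sum_{j\ne i}A^s_{ij}$. For a small enough constant $b_\varepsilon>0$, the bias is at most $\varepsilon d_i/2$. Since $I\le C\delta^2T=o(T)$, Bernstein's inequality gives, for large $n$,
$$\mathbb P(|\hat d_i-d_i|>\varepsilon d_i)\le2e^{-\varepsilon^2d_im'/C}\le2e^{-d_iI}.$$

Let $\underline d_i$ be the largest integer power of $1+\varepsilon$ not exceeding $\hat d_i/(1+\varepsilon)$, with $\underline d_i=1$ if $\hat d_i\le0$. Outside the event above, $\underline d_i$ is one of at most four deterministic numbers in $[(1-\varepsilon)(1+\varepsilon)^{-2}d_i,\ d_i]$. Apply (B.1) to each of them. As $(1-\varepsilon)^2(1+\varepsilon)^{-2}\ge1-4\varepsilon$, we obtain $\mathbb P(F_i)\le4Ke^{-(1-4\varepsilon)d_iI}$. The conclusion follows as in Theorem 1. □

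The lower bound uses the following form of Chernoff's change of measure.

**Lemma B.1** (Overlap of two Bernoulli products). *Let $\mathsf P$ and $\mathsf Q$ be products of Bernoulli laws with parameters $p_l,q_l\asymp\rho$, where $\rho\to0$. Put $J=\max_\alpha\sum_lD_\alpha(p_l,q_l)$. Then*
$$1-\mathrm{TV}(\mathsf P,\mathsf Q)\ge\exp\{-(1+C\rho)J-C\sqrt J\}.$$

*Proof.* Assume $\mathsf P\ne\mathsf Q$. Let $\alpha\in(0,1)$ minimise $H(\alpha)=\sum\mathsf P^\alpha\mathsf Q^{1-\alpha}$, the sum being over outcomes. Under the law $\mathsf P^\alpha\mathsf Q^{1-\alpha}/H(\alpha)$, the variable $Y=\log(\mathsf P/\mathsf Q)$ has mean zero. This law is a Bernoulli product with parameters between $p_l$ and $q_l$. By (A.1), the variance of $Y$ under it is at most $C\sum_l(p_l-q_l)^2/\rho\le CJ$. Jensen's inequality gives
$$1-\mathrm{TV}(\mathsf P,\mathsf Q)=\sum\min(\mathsf P,\mathsf Q)\ge H(\alpha)\,\mathbb Ee^{-|Y|}\ge H(\alpha)e^{-C\sqrt J}.$$
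Moreover,
$$H(\alpha)=\prod_l\{1-D_\alpha(p_l,q_l)-D_\alpha(1-p_l,1-q_l)\}.$$
By (A.1), $D_\alpha(1-p_l,1-q_l)\le C\rho D_\alpha(p_l,q_l)$ and $D_\alpha(p_l,q_l)\le C\rho$. Hence $-\log H(\alpha)\le(1+C\rho)J$. □

**Proof of Theorem 2.**

*Step 1: a family of models.* Let $a,b$ attain $I$, so that $\omega(\delta_{ab})\asymp I$. Put $\bar d_i=d_i+Q_{ii}=(1+O(1/n))d_i$ and $\mathrm{vol}_l=\sum_{j:c_j=l}\bar d_j$. By (1), there is a symmetric matrix $\Gamma$ with
$$Q_{ij}=\bar d_i\bar d_j\Gamma_{c_ic_j},\qquad P_{kl}=\Gamma_{kl}\,\mathrm{vol}_l.$$
In particular, $\Gamma_{al}/\Gamma_{bl}=P_{al}/P_{bl}=1+O(\delta_{ab})$.

Let $S$ be a set of nodes with the smallest values of $d_i$, and let $\sigma=|S|/n\ge1/n$. Its size will be chosen in Step 4, with $\sigma$ small. Consider all label vectors $\boldsymbol c'$ that equal $\boldsymbol c$ outside $S$ and take values in $\{a,b\}$ on $S$. Given $x,y\in[1,1+C\delta_{ab}]$, put $x_i=1$ outside $S$. On $S$, put $x_i=x$ if $c_i'=a$ and $x_i=y$ if $c_i'=b$. For curves $g_{ij}=g_{ji}\in\mathcal G$, define
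$$\tau'_{ij}(u)=(1+C_1\sigma)\,x_ix_j\,\bar d_i\bar d_j\,\Gamma_{c'_ic'_j}\,g_{ij}(u).\tag{B.2}$$

At time $t$ this is a DCSBM, with $\theta'_i$ proportional to $x_i\bar d_i$ within each community. It satisfies Assumptions 1 and 2 with a constant $M'$. Since $\sum_{j:c'_j=l}x_j\bar d_j=(1+O(\sigma))\mathrm{vol}_l$, a large enough constant $C_1$ ensures $d_i'\ge d_i$. For the same reason, $P'$ arises from $P$ as in Lemma A.3(c), with $\xi=O(\sigma)$. Lemma A.3(b) then gives $I'=(1+O(\sigma))I$. All these models therefore lie in $\mathcal N_\varepsilon$ when $\sigma$ is small.

*Step 2: choice of curves.* We use three constructions.

(A) *General $P$.* Apply Lemma 1 to $V_a=\{P_a\}$ and $V_b=\{P_b\}$. This gives arrays $\lambda^*_{ks}=xP_{ak}g_k(u_s)$ and $\mu^*_{ks}=yP_{bk}\tilde g_k(u_s)$ with $\max_\alpha D_\alpha(\lambda^*,\mu^*)=I$. They also minimise $D_\alpha$ for some $\alpha\in(0,1)$, so $x,y\le1+C\delta_{ab}$ by Lemma A.3(a). Choose the curves as follows.

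- For $i,j\notin S$, take $g_{ij}\equiv1$.
- For $i\in S$ and $j\notin S$, take $g_{ij}=g_{c_j}$ if $c_i'=a$, and $g_{ij}=\tilde g_{c_j}$ if $c'_i=b$.
- For $i,j\in S$, take $g_{ij}=g^{[z]}$ with $z=\Gamma_{aa}/(x_ix_j\Gamma_{c_i'c_j'})$.

(B) *Exchangeable pair.* Let $\Pi$ swap the indices $a$ and $b$. For the sets used in (A), the map $(\lambda,\mu)\mapsto(\Pi\mu,\Pi\lambda)$ preserves both $\Lambda_a\times\Lambda_b$ and the convex objective in (5). Averaging a minimiser with its image gives a minimiser with $\mu^*=\Pi\lambda^*$. Then $x=y$, and homogeneity forces $x=y=1$. We may take $\tilde g_k=g_{\Pi(k)}$, so that $\tilde g_a=g_b$. Hence there is a symmetric array of curves with $w_{ak}=g_k$, $w_{bk}=\tilde g_k$, and $w_{kl}\equiv1$ for $k,l\notin\{a,b\}$. Take $g_{ij}=w_{c_i'c_j'}$.

(C) *General $P$, with $K$ blocks at all times.* Take $x=y=1$. Write $\bar k=a$ if $k=b$, and $\bar k=k$ otherwise. If $c_i'=k$ and $c_j'=l$, take $g_{ij}=g^{[z]}$ with $z=\Gamma_{\bar k\bar l}/\Gamma_{kl}$.

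In (B) and (C) the curves depend only on the labels, so the models lie in $\mathcal N^\circ_\varepsilon$.

Fix $i\in S$ and the labels of all other nodes. Let $\tau^a_{ij}$ and $\tau^b_{ij}$ be the curves (B.2) under $c_i'=a$ and $c'_i=b$. In all three constructions,
$$\sum_s\{\tau^a_{ij}(u_s)-\tau^b_{ij}(u_s)\}^2\le C\rho^2I\qquad\text{for all }j\in S.\tag{B.3}$$
In (A) and (C), every $z$ used is $1+O(\delta_{ab})$ and lies in a fixed compact subset of $(0,\infty)$. By (A.2), both curves are within squared distance $C\rho^2\omega(\delta_{ab})$ of the same constant, which gives (B.3). In (C) this argument applies to $j\notin S$ as well. In (B), the bound follows from $\sum_{k,s}(\lambda^*_{ks}-\mu^*_{ks})^2\le CI$, a consequence of (A.1). For the loop $j=i$ one uses the triangle inequality through the curve $\Gamma_{ab}w_{ab}$.

Let $J_i^{\rm in}$ and $J_i^{\rm out}$ be the values of $\max_\alpha\sum_{j,s}D_\alpha(\tau^a_{ij}(u_s),\tau^b_{ij}(u_s))$, with the sum over $j\in S$ and over $j\notin S$ respectively. Then
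$$J_i^{\rm in}\le C\sigma n\rho I,\qquad J_i^{\rm out}\le(1+C\sigma)\,d_i\bar I,\tag{B.4}$$
where $\bar I=I$ in (A) and (B), and $\bar I=CI$ in (C). The first bound, and the second in case (C), follow from (B.3) and (A.1). In (A) and (B), homogeneity gives
$$\sum_{j\notin S}\sum_sD_\alpha(\tau^a_{ij}(u_s),\tau^b_{ij}(u_s))=(1+C_1\sigma)\bar d_i\sum_k\frac{\sum_{j\notin S:\,c_j=k}\bar d_j}{\mathrm{vol}_k}\sum_sD_\alpha(\lambda^*_{ks},\mu^*_{ks}).$$
Each fraction is at most one, which proves the second bound.

*Step 3: a Bayes bound.* Draw the labels on $S$ independently and uniformly from $\{a,b\}$. Given an estimator, let $\boldsymbol c^\circ$ be its relabelling nearest to the reference vector $\boldsymbol c$. If $4\sigma<1/M$, then
$$n\,\iota(\hat{\boldsymbol c},\boldsymbol c')\ge\sum_{i\in S}\mathbf 1\{c_i^\circ\ne c_i'\}.\tag{B.5}$$
This is clear when $n\iota\ge|S|$. Otherwise, the relabelling nearest to $\boldsymbol c'$ is within Hamming distance $2|S|$ of $\boldsymbol c$, and hence so is $\boldsymbol c^\circ$. A nontrivial permutation changes at least $n/M>4|S|$ entries of $\boldsymbol c$, so the two relabellings coincide, and (B.5) follows.

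The edges from $i\in S$ to the complement of $S$ have one of two laws, according to $c'_i$ alone. Let $\pi_i$ be one minus their total variation distance. Each of the two laws is a mixture that gives weight $\pi_i$ to a common component. We may therefore generate the data using independent variables $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$, independent of the labels, such that these edges are drawn from the common component when $\xi_i=1$.

Condition on all the $\xi_j$ and on the other labels. If $\xi_i=1$, changing $c_i'$ alters only the law of the edges from $i$ to $S$. By Lemma B.1 and (B.4), it changes the law of the data in total variation by at most
$$\gamma=C\big(\sigma n\rho I+\sqrt{\sigma n\rho I}\big).$$
The conditional probability of an error at $i$ is then at least $(1-\gamma)/2$. With (B.5), this gives
$$\mathbb E\,\iota\ge\frac{1-\gamma}{2n}\sum_{i\in S}\pi_i.\tag{B.6}$$

Next fix an integer $\ell$. If at least $\ell$ of the $\xi_i$ equal one, select the first $\ell$ such nodes and condition on the remaining labels. The $2^\ell$ possible laws of the data all lie within $\ell\gamma$ of one of them. Therefore
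$$\mathbb P(\iota=0)\le\mathbb P\Big(\sum_{i\in S}\xi_i<\ell\Big)+2^{-\ell}+\ell\gamma.\tag{B.7}$$

*Step 4: conclusion.* Suppose $n\rho I\to\infty$, and take $|S|=\lceil n/(n\rho I)^2\rceil$. Then $\sigma\to0$ and $\sigma n\rho I\le(n\rho I)^{-1}+\rho I\to0$, so $\gamma\to0$. For large $n$, Lemma B.1 and (B.4) give $\pi_i\ge e^{-(1+\varepsilon/2)d_i\bar I}$ for all $i\in S$. Since $S$ contains the smallest degrees,
$$\sum_{i\in S}\pi_i\ge\sigma\sum_{i=1}^ne^{-(1+\varepsilon/2)d_i\bar I}\ge\frac{e^{\varepsilon n\rho I/C}}{(n\rho I)^2}\sum_{i=1}^ne^{-(1+\varepsilon)d_i\bar I}.$$
The factor before the last sum tends to infinity.

With construction (A), inequality (B.6) proves (i), because a supremum is at least an average. Under the hypothesis of (ii), $\sum_{i\in S}\pi_i\to\infty$, so $\sum_{i\in S}\xi_i\to\infty$ in probability. Letting first $n$ and then $\ell$ tend to infinity in (B.7) proves (ii). Constructions (B) and (C) give (iv) in the same way.

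Finally, suppose $n\rho I$ is bounded. Use construction (C) with $|S|=\lceil\sigma_0n\rceil$, where the constant $\sigma_0>0$ is so small that Steps 1 and 3 apply and $\gamma\le1/2$. By Lemma B.1 and (B.4), the $\pi_i$ are bounded away from zero. Inequality (B.6) then proves (iii). □
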